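\documentclass{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Assump}{Assumption}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Thm}[Prop]{Theorem}
\newtheorem*{LemA}{Lemma A}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\DeclareMathOperator{\Var}{Var}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\title{POT-flavored estimator of joint failure rates:\\ what block maxima reveal in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the rate of compound extreme events can be estimated from $k$ vectors of coordinate-wise block maxima. The answer holds up to absolute constants, for every dimension $d$, every $k\ge 64$ and every monotone failure criterion, and it is attained by mixing the Peak-Over-Threshold and Block-Maxima methods. With known margins, the rate of events that strike all $d$ sites is estimated with error $k^{-1/2}$ whatever $d$ is. For events that strike a majority of the sites, no estimator does better than $\min\{1,(d/k)^{1/2}\}$.
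\end{abstract}

\section{Introduction}

Comparisons between the Block Maxima (BM) method and the Peak-Over-Threshold (POT) method usually turn on bias and variance in a fixed dimension \cite{BZ21}. Zou \cite{Zou22} asked whether a mixture of the two could beat both. He found that, for the bivariate Pickands dependence function, giving more weight to the larger block maxima can lower the mean squared error.

With many sites, the methods differ in a more basic way. A POT record shows which sites were extreme together, whereas a vector of block maxima merges different events. Yet the risks of most concern, such as a flood at most gauges of a basin, are properties of a single event. This paper determines how much of this information block maxima retain, and recovers it with an estimator of both flavors.

Let $\{X_i\}_{i\in\mathbb Z}$ be a strictly stationary series with continuous margins, observed at the sites $[d]=\{1,\dots,d\}$, $d\ge2$. Suppose that the copula $C_m$ of its coordinate-wise maxima over $m$ steps converges to an extreme-value copula $C_\infty$ with Pickands function $A_\infty$. For $U\sim C_\infty$, put $Y_j=-\log U_j$ and define the exceedance set at level $t>0$ by
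\begin{equation}\label{eq:E}
E(t)=\{j: U_j\ge e^{-t}\}=\{j:Y_j\le t\}.
\end{equation}
A small $t$ is a high threshold. By the Poisson representation of max-stable laws \cite{dH84}, $E(t)$ is the union of a Poisson family of nonempty subsets of $[d]$, the \emph{events}, with intensity $t\lambda$. The measure $\lambda$ is determined by
\begin{equation}\label{eq:lambda}
\lambda\{S:S\cap J\neq\emptyset\}=|J|\,A_\infty(\ind_J/|J|),\qquad \emptyset\ne J\subset[d].
\end{equation}
In particular, each site is struck at rate one. A \emph{failure criterion} is a family $\cB$ of subsets of $[d]$ that is closed under taking supersets, with $\emptyset\notin\cB$ and $[d]\in\cB$. Our target is the \emph{failure rate}
\[
\chi=\lambda(\cB).
\]
For iid data, $\chi$ is the limit as $p\to0$ of $p^{-1}$ times the probability that the sites above their $(1-p)$-quantiles form a member of $\cB$. Taking all nonempty sets gives the extremal coefficient. Taking $\cB=\{[d]\}$ gives the joint tail dependence coefficient. Taking $\cB=\{S:|S|\ge r\}$ describes the exceedance counts of \cite{FT12}.

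For fixed $d$, the function $A_\infty$ can be estimated from $k$ block maxima with stochastic error $k^{-1/2}$; see \cite{GS12,Mar17}, and \cite{BS14,ZVB21} for time series. Inclusion--exclusion in \eqref{eq:lambda} then yields $\chi$, but through up to $2^d$ terms, so these results give no useful bound for large $d$. High-dimensional work such as \cite{BB26,BCEV26} starts from the threshold exceedances themselves. For maxima, \cite{ST05} adds occurrence times to parametric likelihoods, and \cite{DRS18} estimates, in fixed dimension, the probability that one event causes all the maxima. We know of no earlier minimax bound for $\chi$ from block maxima that tracks the dimension.

We show that the minimax risk is governed by one quantity: the largest probability that merging two independent sparse random sets changes the number of failures. For the criterion ``at least $r$ of the $d$ sites'', the minimax root mean squared error is, up to absolute constants,
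\[
\frac dr\,\min\Bigg\{1,\sqrt{\frac{r(d-r+1)}{dk}}\Bigg\},
\]
where $d/r$ is the largest possible value of $\chi$. On this scale, ``all sites'' is as easy as ``some site'', while ``most sites'' needs $d$ times as many blocks.

Section \ref{sec:est} constructs the estimator. Section \ref{sec:minimax} gives its bias and variance and the matching lower bound. Section \ref{sec:rank} allows for unknown margins, finite blocks and serial dependence when $\cB=\{[d]\}$. Section \ref{sec:ex} works out examples. The proofs are in the Appendix. Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

\section{POT-flavored Failure Rate Estimator}\label{sec:est}

Let $E_1(t),\dots,E_k(t)$ be the exceedance sets of $k$ blocks, and write $g=\ind_{\cB}$. The fractions of failing blocks and of failing merged pairs of blocks are
\[
\hat P_1(t)=\frac1k\sum_{i}g\big(E_i(t)\big),\qquad
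\hat P_2(t)=\binom k2^{-1}\sum_{i<i'}g\big(E_i(t)\cup E_{i'}(t)\big).
\]
For $0<h\le1$, define
\begin{equation}\label{eq:est}
\hat\chi_h=\frac1{\log4}\bigg\{2\int_h^2\hat P_1(t)\frac{\diff t}{t^2}-\int_h^1\hat P_2(t)\frac{\diff t}{t^2}\bigg\}.
\end{equation}

\begin{Remark}\label{rem:flavor}
A change of variables gives
\begin{equation}\label{eq:flavor}
\hat\chi_h=\frac1{\log2}\int_h^{2h}\frac{\hat P_1(t)}{t}\frac{\diff t}{t}
+\frac1{\log4}\int_h^1\big\{\hat P_1(2t)-\hat P_2(t)\big\}\frac{\diff t}{t^2}.
\end{equation}
The first term is a POT estimator that treats each very large block maximum as a single event. For $\cB=\{[d]\}$ its worst-case bias and variance are of orders $h$ and $1/(kh)$, so alone it reaches only the rate $k^{-1/3}$. The second term compares two block sizes. It has mean zero by max-stability, and it cancels most of the noise in the first term.

The estimator of \cite{Zou22} gives the level $t$ the weight $c^{-1}e^{-t/c}$ for one constant $c$. Our weight $t^{-2}=\int_0^\infty c^{-1}e^{-t/c}\,c^{-2}\diff c$ mixes all values of $c$.
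\end{Remark}

\begin{Remark}
The integrals in \eqref{eq:est} are explicit functions of the levels at which each block and each merged pair first fail. For the criteria in Section \ref{sec:ex}, this takes $O(k^2d)$ operations.
\end{Remark}

\begin{Remark}
The weight $t^{-2}$ comes from the Marchaud-type identity $\theta\log 4=\int_0^\infty(1-e^{-t\theta})^2t^{-2}\diff t$; see \cite{SKM93}. Combining observations to remove the effect of multiple jumps is familiar from the decompounding of Poisson sums \cite{BG03,Duv13}. Dimension-free recovery of a law on subsets of $[d]$ under known independent erasures is studied in \cite{PSW17}. Here the corruption consists of the other events, and its law is unknown.
\end{Remark}

\section{Minimax Properties}\label{sec:minimax}

\begin{Assump}\label{as:iid}
The data are $k\ge64$ independent draws from an extreme-value copula $C_\infty$ on $[0,1]^d$, which is otherwise arbitrary.
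\end{Assump}

\begin{Assump}\label{as:B}
The failure criterion is not of the form $\{S:j\in S\}$, for which $\chi=1$ is known.
\end{Assump}

Call a random subset $E$ of $[d]$ \emph{$h$-sparse} if $\Prob(j\in E)\le h$ for all $j$. Define the \emph{merging modulus} of $\cB$ by
\begin{equation}\label{eq:omega}
\omega(h)=\max\Big\{\Prob\big(g(E\cup E')\ne g(E)+g(E')\big):\ E,E'\text{ independent and $h$-sparse}\Big\}.
\end{equation}
It depends on $\cB$ alone. It is nondecreasing, and replacing $E$ and $E'$ by $\emptyset$ at random shows that $\omega(h)/h^2$ is nonincreasing. Hence $\omega$ is continuous. Since $\omega(h)\le d^2h^2$ and $\omega(1)=1$, there is an $h_k$ with
\[
\omega(h_k)=1/k .
\]

Call a finite measure $\mu$ on the subsets of $[d]$ \emph{admissible} if $\mu\{S:j\in S\}\le1$ for all $j$. Let $\tau\ge1$ be the maximum of $\mu(\cB)$ over admissible $\mu$. This is the largest possible value of $\chi$. The minimax risk is
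\[
R_k=\inf_{\tilde\chi}\ \sup_{C_\infty}\ \big\{\Exp(\tilde\chi-\chi)^2\big\}^{1/2},
\]
where $\tilde\chi$ ranges over all measurable functions of the data.

\begin{Prop}\label{prop:BiasVar}
Under Assumption \ref{as:iid}, if $\tau h\le1/8$, then
\[
(i)\ \ |\Exp\hat\chi_h-\chi|\lesssim\frac{\omega(h)}h;\qquad\qquad
(ii)\ \ \Var(\hat\chi_h)\lesssim\frac{\omega(h)}{kh^2}+\frac1{k^2h^2}.
\]
\end{Prop}

\begin{Thm}\label{thm:main}
Under Assumptions \ref{as:iid} and \ref{as:B},
\[
R_k\asymp\frac1{kh_k},
\]
with constants that do not depend on $d$, $k$ or $\cB$. The estimator $\hat\chi_{h_k}$ attains this risk.
\end{Thm}

A \emph{cut} is a set of sites that meets every member of $\cB$, so that protecting these sites prevents failure. Let $\sigma$ be the largest size of an inclusion-minimal cut. Every failing event strikes every cut, so $\tau\le\sigma$.

\begin{Prop}\label{prop:cut}
Under Assumptions \ref{as:iid} and \ref{as:B}, for $0<h\le1$,
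\begin{equation}\label{eq:cut}
\tfrac12h\min(1,\sigma h)\le\omega(h)\le5\tau h\min(1,\sigma h).
\end{equation}
Moreover,
\[
\frac{\tau}{\sqrt k}+\min\Big\{1,\sqrt{\sigma/k}\Big\}\ \lesssim\ R_k\ \lesssim\ \min\Big\{\tau,\sqrt{\sigma\tau/k}\Big\}.
\]
\end{Prop}

\begin{Remark}
The two bounds on $R_k$ match when $\tau$ is bounded, and when $\sigma\asymp\tau$. The explicit choice $h=(k\sigma\tau)^{-1/2}$ always gives an error of order at most $\sqrt{\sigma\tau/k}$.
\end{Remark}

\begin{Remark}\label{rem:exchange}
Suppose that the events themselves were recorded at level $c$. The number of failing events would be Poisson with mean $kc\chi$, and counting them would give the worst-case error $\sqrt{\tau/(kc)}$. In worst-case terms, block maxima are therefore at least as good as counting events at level $c=1/\sigma$. When $\tau$ is bounded they are no better. In that case, replacing an event record at level one by block maxima multiplies the required number of blocks by a factor of order $\sigma$.
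\end{Remark}

\begin{Remark}
A uniform error bound of order $k^{-1/2}$ for $A_\infty$ would not give these results. Compare complete dependence with the model in which every event has equal size at $d-1$ randomly chosen sites and misses the remaining one. The two Pickands functions differ by less than $1/(d-1)$ everywhere. Yet for $\cB=\{[d]\}$ the failure rates are $1$ and $0$.
\end{Remark}

\section{Unknown Margins and Finite Blocks}\label{sec:rank}

In this section $\cB=\{[d]\}$, and we observe $X_1,\dots,X_n$. Let $k=\lfloor n/(4m)\rfloor\ge64$. Form $4k$ consecutive blocks of length $m$ and keep every second one. Let $\hat F_j$ be the empirical distribution function of the first $k$ retained maxima at site $j$, and let $M_{i,j}$, $i=1,\dots,k$, be the other retained maxima. Put
\[
\hat E_i(t)=\{j:\hat F_j(M_{i,j})\ge e^{-t}\},\qquad h=\min\Big\{1/8,\sqrt{\log(2d)/k}\Big\}.
\]
Let $\check\chi$ be \eqref{eq:est} computed from the $\hat E_i(t)$ and truncated to $[0,1]$. It depends on ranks only. Write $E^{(m)}(t)$ for the set \eqref{eq:E} with $U\sim C_m$.

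\begin{Assump}\label{as:bias}
The series has $\beta$-mixing coefficients $\beta(\cdot)$, and for all $K\subset[d]$ and $0<t\le4$,
\[
\big|\Prob\big(K\subset E^{(m)}(t)\big)-\Prob\big(K\subset E(t)\big)\big|\le a(m)\,t .
\]
\end{Assump}

\begin{Prop}\label{prop:rank}
(i) Under Assumption \ref{as:bias},
\[
\Exp|\check\chi-\chi|\lesssim\sqrt{\log(2d)/k}+a(m)\log k+k\beta(m).
\]
(ii) Given $k$ iid vectors with an extreme-value copula and unknown continuous margins, every estimator $\tilde\chi$ has worst-case error $\Exp|\tilde\chi-\chi|\gtrsim\min\{1,\sqrt{\log(2d)/k}\}$.
\end{Prop}

\begin{Remark}
Unknown margins thus cost a factor of order $\sqrt{\log(2d)}$, and this cannot be avoided. For iid data, the inequality in Assumption \ref{as:bias} follows from the same inequality for $E^{(1)}(t)$ and $t\le4/m$. Indeed, $E^{(m)}(t)$ and $E(t)$ are unions of $m$ independent copies of $E^{(1)}(t/m)$ and $E(t/m)$, and the copies can be exchanged one at a time. Taking maxima then adds no dependence on $d$ to $a(m)$.
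\end{Remark}

\section{Examples}\label{sec:ex}

\begin{Prop}\label{prop:ex}
Let $1\le r\le d$. Under Assumption \ref{as:iid},
\begin{itemize}
\item[(i)] if $\cB=\{S:|S|\ge r\}$, then $R_k\asymp\min\big\{d/r,\sqrt{d(d-r+1)/(rk)}\big\}$;
\item[(ii)] if $\cB$ consists of the sets containing $r$ consecutive sites, then $R_k\asymp d/(r\sqrt k)$.
\end{itemize}
\end{Prop}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
Sites struck & Block maxima (minimax) & Counting events at level one\\ \hline
all & $1/\sqrt k$ & $1/\sqrt k$\\
all but at most $\ell\le d/2$ & $\min\{1,\sqrt{(\ell+1)/k}\}$ & $1/\sqrt k$\\
a majority & $\min\{1,\sqrt{d/k}\}$ & $1/\sqrt k$\\
$\lceil d/2\rceil$ consecutive & $1/\sqrt k$ & $1/\sqrt k$\\
at least one & $d/\sqrt k$ & $\sqrt{d/k}$
\end{tabular}
\caption{Orders of the worst-case root mean squared error for $\chi$}
\label{tab}
\end{table}

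Table \ref{tab} compares these risks with the count in Remark \ref{rem:exchange}. Criteria that look alike can behave very differently: a run covering half of the sites costs only a constant factor, while a majority costs a factor $d$ in sample size. Sharp constants, and the exact risk for a general $\cB$ with unknown margins, remain open.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

By linear programming duality there are weights $w_j\ge0$ with $\sum_jw_j=\tau$ such that $w(S):=\sum_{j\in S}w_j\ge1$ for all $S\in\cB$. Hence $\int w\diff\mu\le\tau$ for admissible $\mu$, and $\Prob(E\in\cB)\le\Exp w(E)\le\tau h$ for $h$-sparse $E$.

Write $S\sim S'$ if $S,S'\notin\cB$ and $S\cup S'\in\cB$. Let $\omega_+(h)$ be the maximum of $\Prob(E\sim E')$ over independent $h$-sparse sets. The event in \eqref{eq:omega} occurs exactly when $E\sim E'$ or both sets are in $\cB$. Therefore
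\begin{equation}\label{eq:split}
\max\big\{\omega_+(h),\min(1,\tau h)^2\big\}\le\omega(h)\le\omega_+(h)+\min(1,\tau h)^2 .
\end{equation}
In particular, $\tau h_k\le k^{-1/2}\le1/8$.

For Proposition \ref{prop:BiasVar}, let $\mu$ be the restriction of $\lambda$ to the sets outside $\cB$. Put
\[
H(S)=\mu\{S':S\sim S'\},\qquad\bar H(S)=\min\{H(S),1/h\},\qquad S\notin\cB,
\]
and set $\bar H=1/h$ on $\cB$. Both functions are nondecreasing under inclusion.

\begin{LemA}
Let $\tau h\le1/8$. Let $\pi$ be a measure on the sets outside $\cB$, with total mass at most $L/h$ and $\pi\{S:j\in S\}\le L$ for all $j$. Then $\int\bar H\diff\pi\le4L\,\omega(h)/h^2$.
\end{LemA}

\begin{proof}
Let $E$ have law $h\pi/L$, with the remaining mass put on $\emptyset$. Then $E$ is $h$-sparse, and it suffices to show $\Exp\min\{1,hH(E)\}\le4\omega(h)$. Split $\mu=\mu_0+\mu_1$ into its parts on $\{w<1/2\}$ and $\{w\ge1/2\}$, and split $H=H_0+H_1$ accordingly.

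The mass of $h\mu_1$ is at most $2\tau h\le1$. Let $E'$ have law $h\mu_1$, with the remaining mass on $\emptyset$. Then $\Exp[hH_1(E)]=\Prob(E\sim E')\le\omega(h)$.

Next let sets arrive on the time interval $[0,h]$ as a Poisson process with intensity $\mu_0\otimes\diff t$. Let $E'$ be the union of the arrivals, stopped as soon as their weights add up to $1/2$ or more. Then $E'$ is $h$-sparse and $w(E')<1$, so $E'\notin\cB$. Given $E=S$, we have $S\sim E'$ if some arrival $S'$ satisfies $S\sim S'$ and the arrivals not satisfying this have total weight below $1/2$. These two events are independent. Their probabilities are $1-e^{-hH_0(S)}\ge\frac12\min\{1,hH_0(S)\}$ and at least $1-2\tau h\ge\frac34$. Hence $\Exp\min\{1,hH_0(E)\}\le\frac83\omega(h)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:BiasVar}(i)]
Let $G_t$ be the union of the arrivals up to time $t$ of a Poisson process with intensity $\mu\otimes\diff t$, and put $a_t(S)=\Prob(S\cup G_t\in\cB)$. For $S\notin\cB$, the process $S\cup G_t$ is an increasing Markov chain that jumps into $\cB$ at rate $H$. Let $\zeta$ be the time of this jump. Let $Z_t$ be the last state outside $\cB$ visited up to time $t$, and indicate the starting state by a subscript. Then
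\[
\Prob_S\big(\zeta\le t,\ tH(Z_t)\le1\big)=\Exp_S\int_0^{t\wedge\zeta}H(Z_u)\ind\{tH(Z_u)\le1\}\diff u\le\Exp_S\min\{1,tH(Z_t)\}.
\]
The right side also bounds $\Prob_S(tH(Z_t)>1)$, so
\begin{equation}\label{eq:hazard}
a_t(S)\le2\,\Exp_S\min\{1,tH(Z_t)\}.
\end{equation}
From now on the chain starts at $\emptyset$.

Let $f(t)=\Prob(E(t)\in\cB)$. The union of two independent copies of $E(t)$ has the law of $E(2t)$. By \eqref{eq:flavor}, $\Exp\hat\chi_h$ is therefore an average of $f(t)/t$ over $t\in[h,2h]$. Separating the failing events from the others gives $1-f(t)=e^{-t\chi}\{1-a_t(\emptyset)\}$. Hence, for $t\le2h$,
\[
|f(t)-t\chi|\le\tfrac12(t\chi)^2+a_{2h}(\emptyset)\le2\tau^2h^2+4h\,\Exp\bar H(Z_{2h}).
\]
Apply Lemma A with $L=2$ to $1/h$ times the law of $Z_{2h}$, and use \eqref{eq:split}. The right side is at most $34\,\omega(h)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:BiasVar}(ii)]
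\emph{Step 1: projection.} The estimator is a U-statistic of order two whose kernel is bounded by $2/h$. By Hoeffding's variance formula, it suffices to show that the conditional expectation of the kernel given one observation has variance $\lesssim\omega(h)/h^2$.

For that observation, let $T=\min\{t:E(t)\in\cB\}$ and $b(t)=a_t(E(t))$. Put $p_t=1-e^{-t\chi}$. Merging $E(t)$ with an independent copy increases $g$ by $\ind(t<T)\{p_t+(1-p_t)b(t)\}$ on average. So, up to an additive constant, $\log4$ times the conditional expectation is $\psi_0+\psi_1-\psi_2$, where
\[
\psi_0=\int_1^2\ind(t\ge T)\frac{\diff t}{t^2},\quad
\psi_1=\int_h^1\ind(t\ge T)\,p_t\frac{\diff t}{t^2},\quad
\psi_2=\int_h^1\ind(t<T)(1-p_t)\,b(t)\frac{\diff t}{t^2}.
\]
We have $0\le\psi_0\le1\le\tau$. Since $\Prob(T\le t)\le\tau t$, Minkowski's inequality gives
\[
(\Exp\psi_1^2)^{1/2}\le\int_0^\infty\sqrt{\tau t}\,\min(1,\tau t)\frac{\diff t}{t^2}=4\tau .
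\]
By \eqref{eq:split}, $\tau^2\le\omega(h)/h^2$. It remains to bound $\Exp\psi_2^2$.

\emph{Step 2: a pathwise inequality.} The function $b$ is nondecreasing. Since $G_{2t}$ is the union of two independent copies of $G_t$, we have $b(2t)\ge1-\{1-b(t)\}^2$. On the interval $I=\{t\in(0,1]:b(t)\le1/2\}$ this gives $b(t/2)\le\frac23b(t)$, and so $\int_Ib^{1/2}\diff t/t\lesssim1$.

On the part of the range of integration that lies in $I$, apply the Cauchy--Schwarz inequality to $b\,t^{-2}=(b^{1/4}t^{-1/2})(b^{3/4}t^{-3/2})$. The rest of the range is an interval with endpoints $u\le v$ on which $1/2<b\le1$. There we use $(1/u-1/v)^2\le2\int_u^vt^{-3}\diff t$. Together,
\[
\psi_2^2\lesssim\int_h^1\ind(t<T)\,b(t)^{3/2}\frac{\diff t}{t^3}.
\]

For fixed $t$, the set $E(t)$ is distributed as the union of $G_t$ and the failing events. By \eqref{eq:hazard}, Jensen's inequality and the Markov property,
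\[
\Exp\big[\ind(t<T)\,b(t)^{3/2}\big]\le\Exp\big[\ind(G_t\notin\cB)\,a_t(G_t)^{3/2}\big]\lesssim\Exp\big[\min\{1,tH(Z_{2t})\}^{3/2}\big].
\]
For $t\ge h$ we may replace $H$ by $\bar H$ here. Write $\min(1,x)^{3/2}=x\kappa(x)$ with $\kappa(x)=\min(x^{1/2},x^{-1})\le1$. Then
\[
\Exp\psi_2^2\lesssim\int\bar H\diff\pi,\qquad\text{where}\quad
\pi(\cdot)=\int_h^1\Exp\Big[\kappa\big(t\bar H(Z_{2t})\big)\ind(Z_{2t}\in\cdot)\Big]\frac{\diff t}{t^2}.
\]
The mass of $\pi$ is at most $1/h$. By Lemma A, it suffices to show $\pi\{S:j\in S\}\le8$ for all $j$.

\emph{Step 3: the load of one site.} If $j\in Z_{2t}$, then some $S\ni j$ arrives at a time $u\le2t$ with $u<\zeta$. We bound this indicator by the number of such arrivals and apply the Mecke formula \cite[Chapter 4]{LP17}. When such an arrival $(S,u)$ is added to the process, the resulting $Z_{2t}$ lies between $S\cup G_u$ and $S\cup G_{2t}$. Put $F_S(v)=\bar H(S\cup G_v)$, which is nondecreasing in $v$, and substitute $u=2\theta t$. This gives
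\[
\pi\{S:j\in S\}\le2\sum_{S\ni j}\mu(S)\,\Exp\int_0^1\!\int_0^\infty\min\Big\{\big(tF_S(2t)\big)^{1/2},\ 1,\ \frac1{tF_S(2\theta t)}\Big\}\frac{\diff t}t\diff\theta .
\]
Let $t_0=\inf\{t:tF_S(2t)\ge1\}\ge h$. If $t_0=\infty$, then $F_S\equiv0$ and the integral vanishes. Otherwise $F_S(2t)\le1/t_0$ for $t<t_0$, and $F_S(2\theta t)\ge1/t_0$ for $t>t_0/\theta$. The ranges $t<t_0$, $t_0\le t\le t_0/\theta$ and $t>t_0/\theta$ thus contribute at most $2$, $\log(1/\theta)$ and $1$ to the inner integral. Integrating over $\theta$ and using $\sum_{S\ni j}\mu(S)\le1$ gives the bound $8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $h=h_k$. The upper bound follows from Proposition \ref{prop:BiasVar}. For the lower bound, we build events from a harmless core and a few satellites that make it fail. The satellites are hidden among independent events of the same shape. The letters $\mu$ and $\pi$ are used afresh.

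\emph{Step 1: cores and satellites.} We construct an admissible measure $\mu$ and a collection of cores $S\notin\cB$. Each core has a rate $\pi_S>0$ and a family $\cA_S$ of sets $S'$ with $S\cup S'\in\cB$. Write $v_S=\mu(\cA_S)$ and $q_S=\mu(\cdot\cap\cA_S)/v_S$. We require:
\begin{itemize}
\item[(a)] $0<v_S\le1/h$, and $\sum_{S\ni j}\pi_S\le1$ for all $j$;
\item[(b)] $\sum_S\pi_Sq_S\le\mu$ as measures;
\item[(c)] the intersection $J_S$ of three independent draws from $q_S$ satisfies $\Prob(J_S\in\cB)\le1/4$;
\item[(d)] $\Omega:=\sum_S\pi_Sv_S\ge\omega(h)/(20h^2)$.
\end{itemize}

Suppose first that $\omega_+(h)\ge\omega(h)/5$. Let $E,E'$ attain $\omega_+(h)$, with laws $P,P'$. Put $\alpha(S)=\Prob(S\sim E')$ and $\alpha'(S')=\Prob(E\sim S')$. After exchanging $E$ and $E'$ if necessary,
\[
\Prob\big(E\sim E',\ \alpha'(E')\le\alpha(E)\big)\ge\omega_+(h)/2 .
\]
Define
\[
\mu=\frac{P'}h,\qquad\cA_S=\{S':S\sim S',\ \alpha'(S')\le\alpha(S)\},\qquad\pi_S=\frac{P(S)\,P'(\cA_S)}{h\,\alpha(S)},
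\]
and take as cores the sets with $P(S)P'(\cA_S)>0$. Then (a) holds because $P'(\cA_S)\le\alpha(S)$, and (c) holds because $\cA_S\cap\cB=\emptyset$. For (b), if $S'$ belongs to $\cA_S$ for some core $S$, then $\alpha'(S')>0$ and
\[
\sum_S\pi_Sq_S(S')=\mu(S')\sum_{S:\,S'\in\cA_S}\frac{P(S)}{\alpha(S)}\le\mu(S')\sum_{S\sim S'}\frac{P(S)}{\alpha'(S')}=\mu(S').
\]
For (d), the Cauchy--Schwarz inequality gives $h^2\Omega\ge\{\Exp P'(\cA_E)\}^2/\Exp\alpha(E)\ge\omega_+(h)/4$.

Suppose next that $\omega_+(h)<\omega(h)/5$. By \eqref{eq:split}, $\tau^2h^2>\frac45\omega(h)>4\omega_+(h)$. If a minimal member of $\cB$ has two or more sites, splitting it gives $\omega_+(h)\ge h^2$, so $\tau\ge2$. Otherwise $\cB$ contains two singletons by Assumption \ref{as:B}, and again $\tau\ge2$. Take an admissible $\mu$ with $\mu(\cB)=\tau$, and the single core $\emptyset$ with $\cA_\emptyset=\cB$ and $\pi_\emptyset=\tau$. Then (a) and (b) hold, and $\Omega=\tau^2$ gives (d). Finally, $\Prob(J_\emptyset\in\cB)\le\Exp w(J_\emptyset)\le\tau\cdot\tau^{-3}\le1/4$.

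\emph{Step 2: a family of copulas.} Let $V_1,V_2,V_3$ be independent and uniform on $[1,2]$. Put
\[
\gamma=\tfrac18\Exp\min_iV_i^{-1}\in[\tfrac1{16},\tfrac18],\qquad\varepsilon_S=hv_S\le1,
\]
and let $\rho_S$ be the law of $J_S\setminus S$. A \emph{hit} is a pair of a set and a positive time. For $|\vartheta|\le1/2$, superpose the following independent sources of hits.
\begin{enumerate}
\item Cores $(S,\Gamma)$ form a Poisson process with intensity $\pi_S\diff\Gamma$. Each core is a hit. It also produces $N$ satellite hits, where
\[
\Prob(N=i)=\tfrac18\tbinom3i\{1-(-1)^i\vartheta\varepsilon_S\},\qquad i=0,1,2,3.
\]
The satellites are independent, with sets drawn from $q_S$ and times uniform on $[\Gamma,2\Gamma]$.
\item Background hits form a Poisson process with intensity $\mu\otimes\diff t$.
\item Correcting hits form a Poisson process with intensity $(1-\vartheta h)\,\gamma\sum_S\pi_Sv_S\rho_S\otimes\diff t$.
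\item The set $[d]$ is hit at rate one, and each $\{j\}$ is hit at a rate chosen below.
\end{enumerate}
Let $Y_j$ be five times the first time at which site $j$ is hit. Regard a core with its satellites as one event, and every other hit as one event. This is a Poisson representation of a min-stable vector $Y$ with exponential margins.

For nonnegative $x_1,x_2,x_3$, the maximum--minimum identity states that $\min_ix_i=\sum_{D\neq\emptyset}(-1)^{|D|+1}\max_{i\in D}x_i$. So for iid bounded $x_i\ge0$ independent of $N$, with $\max\emptyset=0$,
\begin{equation}\label{eq:maxmin}
\partial_\vartheta\,\Exp\max_{i\le N}x_i=\tfrac18\varepsilon_S\,\Exp\min_{i\le3}x_i .
\end{equation}
Write $q_{S,j}=q_S\{S':j\in S'\}\le1/v_S$. Events with core $S$ add $\pi_S$ to the rate of the first hit at a site $j\in S$. At a site $j\notin S$ they add $\pi_S\Exp\max_{i\le N}\ind(j\in S_i')/V_i$, where the $S_i'$ are the satellite sets. By \eqref{eq:maxmin}, the derivative of this term is $\gamma\pi_S\varepsilon_Sq_{S,j}^3$. The correcting hits cancel it exactly, so the margins do not depend on $\vartheta$.

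At $\vartheta=0$, conditions (a) and (b) show that cores, satellites, background hits, correcting hits and hits of $[d]$ contribute at most $1$, $\frac32$, $1$, $\frac18$ and $1$ to the rate at each site. We choose the singleton rates to make each total equal to five. Then $(e^{-Y_1},\dots,e^{-Y_d})$ is drawn from an extreme-value copula. Denote its failure rate by $\chi_\vartheta$.

An event with core $S$ fails when its first satellite arrives. Such events contribute $\pi_S\Exp\max_{i\le N}V_i^{-1}$ to $5\chi_\vartheta$. By \eqref{eq:maxmin} and (c),
\begin{equation}\label{eq:sep}
5\,\partial_\vartheta\chi_\vartheta=\gamma\sum_S\pi_S\varepsilon_S\{1-\rho_S(\cB)\}\ge\tfrac34\gamma h\Omega .
\end{equation}

\emph{Step 3: information.} We find a random variable $W$, depending on $\vartheta$, such that for all bounded measurable $\Phi$,
\begin{equation}\label{eq:score}
\partial_\vartheta\Exp_\vartheta\Phi(Y)=\Exp_\vartheta[\Phi(Y)W],\qquad\Exp_\vartheta W=0,\qquad\Exp_\vartheta W^2\lesssim h^2\Omega .
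\end{equation}
Let $T_0$ be the time of the first hit of $[d]$ from source 4. Hits after $T_0$ do not affect $Y$. Condition on $T_0$ and on the cores $(S_l,\Gamma_l)$ with $\Gamma_l\le T_0$, whose joint law is free of $\vartheta$. By the product rule, the derivative of the conditional expectation has one term for the correcting hits and one for each $N_l$. It is bounded by a multiple of $T_0$ plus the number of these cores, so we may differentiate under the outer expectation. We split the terms into three groups, with $W=W_1+W_2+W_3$.

The number of correcting hits before $T_0$ is Poisson with mean $(1-\vartheta h)\gamma\Omega T_0$, and given this number their law is free of $\vartheta$. Its score $W_1$ is centered, and $\Exp W_1^2=h^2\gamma\Omega/(1-\vartheta h)\le h^2\Omega$.

Call a core \emph{early} if $\Gamma_l\le1/v_{S_l}$ and \emph{late} otherwise. Let $W_2$ be the sum of the scores of the $N_l$ over the early cores. These scores are conditionally independent, centered and bounded by $2\varepsilon_{S_l}$. Hence $\Exp W_2^2\le4\sum_S\pi_S\varepsilon_S^2/v_S=4h^2\Omega$.

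For the late cores we move the derivative onto the background process $\eta$. Let $D_z\Psi(\eta)=\Psi(\eta+\delta_z)-\Psi(\eta)$, and let $I_3$ be the third Wiener--It\^o integral of $\eta$. Inner products refer to $\mu\otimes\diff t$ and its powers. The chaos expansion on Poisson space \cite[Chapters 12 and 18]{LP17} gives $\Exp I_3(\phi^{\otimes3})=0$ and
\begin{equation}\label{eq:chaos}
\Exp\big[\Psi(\eta)I_3(\phi^{\otimes3})\big]=\big\langle\Exp D^3\Psi(\eta),\phi^{\otimes3}\big\rangle,\qquad
\Exp\big[I_3(\phi^{\otimes3})I_3(\tilde\phi^{\otimes3})\big]=6\langle\phi,\tilde\phi\rangle^3,
\end{equation}
for bounded $\Psi$ and square integrable $\phi,\tilde\phi$.

Write $\varepsilon_l=\varepsilon_{S_l}$. A satellite of core $l$ has density $\phi_l=\ind_{\cA_{S_l}\times[\Gamma_l,2\Gamma_l]}/(v_{S_l}\Gamma_l)$, and it acts on $Y$ exactly as a background hit does. The term of $N_l$ in the derivative is therefore $\frac18\varepsilon_l\langle\Exp[D^3\Phi\mid N_l=0],\phi_l^{\otimes3}\rangle$. Since $\Prob(N_l=0)=(1-\vartheta\varepsilon_l)/8$ and $\eta$ is independent of the other sources, \eqref{eq:chaos} shows that the late cores contribute $\Exp[\Phi W_3]$, where
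\[
W_3=\sum_{l\text{ late}}\frac{\varepsilon_l\ind(N_l=0)}{1-\vartheta\varepsilon_l}\,I_3(\phi_l^{\otimes3}),\qquad
\Exp W_3^2\le24\,\Exp\sum_{l,l'\text{ late}}\varepsilon_l\varepsilon_{l'}\langle\phi_l,\phi_{l'}\rangle^3 .
\]
All terms of the last sum are nonnegative, so we may drop the restriction $\Gamma_l\le T_0$. The terms with $l=l'$ then have expectation
\[
\sum_S\pi_S\varepsilon_S^2\int_{1/v_S}^\infty(v_S\Gamma)^{-3}\diff\Gamma=\tfrac12h^2\Omega .
\]
For two distinct cores $(S,\Gamma)$ and $(\tilde S,\tilde\Gamma)$, put $v_{S\tilde S}=\mu(\cA_S\cap\cA_{\tilde S})$. Their inner product is at most $v_{S\tilde S}/(v_Sv_{\tilde S}\Gamma)$, and it vanishes unless $\Gamma/2\le\tilde\Gamma\le2\Gamma$. Integrate over $\tilde\Gamma$ and then over $\Gamma>1/v_S$. Using $v_{S\tilde S}^2\le v_Sv_{\tilde S}$ and then (b), the terms with $l\ne l'$ have expectation at most
\[
\frac32h^2\sum_{S,\tilde S}\pi_S\pi_{\tilde S}\frac{v_{S\tilde S}^3}{v_Sv_{\tilde S}^2}
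\le\frac32h^2\sum_S\pi_S\sum_{\tilde S}\pi_{\tilde S}\,q_{\tilde S}(\cA_S)\le\frac32h^2\Omega .
\]
This proves \eqref{eq:score}.

\emph{Step 4: conclusion.} Let $\tilde\chi$ have root mean squared error at most $R$ for all $\vartheta$. Truncating it to $[0,\tau]$ does not increase the error. For $k$ independent observations, the product rule gives \eqref{eq:score} with $W$ replaced by a sum of $k$ independent copies, whose second moment is $\lesssim kh^2\Omega$. By the Cauchy--Schwarz inequality, $|\partial_\vartheta\Exp_\vartheta\tilde\chi|\lesssim R\sqrt{kh^2\Omega}$. Integrate over $\vartheta$, and use \eqref{eq:sep} and $|\Exp_\vartheta\tilde\chi-\chi_\vartheta|\le R$. This gives
\[
R\gtrsim\frac{h\Omega}{1+\sqrt{kh^2\Omega}}=\frac1{kh}\cdot\frac{kh^2\Omega}{1+\sqrt{kh^2\Omega}}.
\]
By (d), $kh^2\Omega\ge1/20$. Hence $R\gtrsim1/(kh)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cut}]
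The complement of a set $S\notin\cB$ contains a minimal cut, and $S\sim E'$ forces $E'$ to meet it. So $\Prob(S\sim E')\le\min(1,\sigma h)$ for $h$-sparse $E'$. If $E\sim E'$, then $w(E)\ge1/2$ or $w(E')\ge1/2$, and each has probability at most $2\tau h$. Hence $\omega_+(h)\le4\tau h\min(1,\sigma h)$. With \eqref{eq:split} and $\tau\le\sigma$, this gives the upper bound in \eqref{eq:cut}.

Now let $K$ be a minimal cut of size $\sigma$. Then $K^c\notin\cB$, and $K^c\cup\{j\}\in\cB$ for all $j\in K$. If at least half of the singletons in $K$ belong to $\cB$, then $\tau\ge\sigma/2$ and the lower bound follows from \eqref{eq:split}. Otherwise let $E=K^c$ with probability $h$. With probability $\min(1,\sigma h/2)$, let $E'$ be uniform over the singletons in $K$ that are not in $\cB$. In the remaining cases let these sets be empty. Both are $h$-sparse, and $\Prob(E\sim E')=h\min(1,\sigma h/2)$.

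The bounds on $R_k$ follow from Theorem \ref{thm:main}, by putting $h=h_k$ in \eqref{eq:cut} and using $\tau h_k\le k^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rank}(i)]
We may assume $h=\sqrt{\log(2d)/k}\le1/8$, since otherwise the bound is trivial. The law of $2k$ blocks separated by gaps of length $m$ is within total variation distance $2k\beta(m)$ of the law of independent blocks \cite{Yu94}. So we may take the blocks to be independent.

Write $\Delta(F,F')=g(F\cup F')-g(F)-g(F')\in\{-1,0,1\}$. If $F$ and $F'$ are independent, $p$-sparse and $p'$-sparse, then
\begin{equation}\label{eq:and}
\Prob(\Delta\ne0\mid F)\le p',\qquad\Prob(\Delta\ne0)\le2pp' .
\end{equation}
Indeed, $\Delta\ne0$ forces $F'$ to contain the first site outside $F$, or site $1$ if $F=[d]$. It also forces site $1$ to lie in $F$ or in $F'$, which gives the second bound. The same holds with $[d]$ replaced by any nonempty subset.

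\emph{Thresholds.} Let $Y_j$ be minus the logarithm of the probability transform of a block maximum at site $j$. Almost surely $\hat E(t)=\{j:Y_j\le t_j\}$, where $t_j$ is an order statistic of the first $k$ such variables. By R\'enyi's representation, $t_j$ has the law of $\sum_{i=\lceil ke^{-t}\rceil}^ke_i/i$ with iid standard exponential $e_i$. For $h\le t\le2$, its mean is $t+O(1/k)$, its variance is $O(t/k)$, and its coefficients are $O(1/k)$. Bernstein's inequality and a union bound over $j$ show that $\delta=\delta(t)=\max_j|t_j-t|$ satisfies
\begin{equation}\label{eq:delta}
\Exp\delta^2\lesssim h^2t+h^4\lesssim h^2t\lesssim t^2 .
\end{equation}
Condition on the first $k$ blocks. Put $t^+=t+\delta$, $t^-=\max(t-\delta,0)$ and $p=\min(1,t^+)$. Then $E^{(m)}(t^-)\subset\hat E(t)\subset E^{(m)}(t^+)$, and $\hat E(t)$ is $p$-sparse. Before truncation, the estimator is a U-statistic with kernel
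\[
\frac1{\log4}\bigg[\int_1^2\big\{g(\hat E(t))+g(\hat E'(t))\big\}\frac{\diff t}{t^2}-\int_h^1\Delta\big(\hat E(t),\hat E'(t)\big)\frac{\diff t}{t^2}\bigg].
\]

\emph{Conditional variance.} By \eqref{eq:and}, $\Exp[\Delta\mid\hat E(t)]$ has second moment at most $2p^3$. By Hoeffding's formula and Minkowski's inequality, the conditional standard deviation is
\[
\lesssim k^{-1/2}\Big(1+\int_h^1p^{3/2}t^{-2}\diff t\Big)+\frac1{kh}.
\]
By \eqref{eq:delta}, its expectation is $\lesssim h$.

\emph{Conditional mean.} Let $F'$ be $p$-sparse and independent of the other sets, and put $\varphi(S)=\Exp g(S\cup F')-g(S)$. We claim that
\begin{equation}\label{eq:swap}
\begin{aligned}
|\Exp g(\hat E(t))-\Exp g(E(t))|&\lesssim\delta+a(m)t^+,\\
|\Exp\varphi(\hat E(t))-\Exp\varphi(E(t))|&\lesssim\delta t^++a(m)t^+ .
\end{aligned}
\end{equation}
This is trivial if $\delta>2$, so assume $t^+\le4$. For $S\neq[d]$ we have $\varphi(S)=\Prob(S^c\subset F')\le p$, while $\varphi([d])=0$. Thus $g$ and $\varphi+pg$ are nondecreasing, and their expectations at $\hat E(t)$ lie between those at $E^{(m)}(t^-)$ and $E^{(m)}(t^+)$. By Assumption \ref{as:bias}, applied given $F'$, replacing $E^{(m)}(t^\pm)$ by $E(t^\pm)$ changes them by at most $3a(m)t^+$.

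Next, $E(s+\epsilon)$ has the law of the union of $E(s)$ and an independent $\epsilon$-sparse set. Hence $s\mapsto\Exp g(E(s))$ is $1$-Lipschitz. By \eqref{eq:and} on the complement of $E(s)$, the map $s\mapsto\Exp\varphi(E(s))$ is $2p$-Lipschitz. This proves \eqref{eq:swap}.

Since $\Exp\Delta(F,F')=\Exp\varphi(F)-\Exp g(F')$, we can use \eqref{eq:swap} to replace first $\hat E(t)$ and then $\hat E'(t)$ by copies of $E(t)$. By \eqref{eq:delta}, the expected distance between the conditional mean and the mean under Assumption \ref{as:iid} is
\[
\lesssim\int_h^2\big\{ht^{3/2}+a(m)t\big\}\frac{\diff t}{t^2}\lesssim h+a(m)\log k .
\]
The latter mean is within $O(h)$ of $\chi$, by Proposition \ref{prop:BiasVar}(i) and \eqref{eq:cut} with $\sigma=\tau=1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rank}(ii)]
Let $e_0,e_1,\dots,e_d$ be independent exponential variables with rates $1,b_1,\dots,b_d$. The vector with coordinates $1/\min(e_0,e_j)$ has an extreme-value copula with $\chi=1/\max_j(1+b_j)$. Put $\epsilon^2=\min\{1,(\log d)/k\}$. Under $Q_0$ let all $b_j=1$. Under $Q_j$ change only $b_j$, to $1+\epsilon$. This lowers $\chi$ by at least $\epsilon/6$.

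Suppose that all the exponential variables are observed. The likelihood ratios of the $Q_j$ to $Q_0$ are independent under $Q_0$. For one observation, each has second moment $(1+\epsilon)^2/(1+2\epsilon)\le1+\epsilon^2$. The chi-square divergence of $d^{-1}\sum_{j\ge1}Q_j^{\otimes k}$ from $Q_0^{\otimes k}$ is thus at most $\{(1+\epsilon^2)^k-1\}/d\le1$. Their total variation distance is at most $1/2$, and Le Cam's two-point bound gives an error $\gtrsim\epsilon$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
(i) Here $\tau=d/r$ and $\sigma=d-r+1$. Proposition \ref{prop:cut} gives the upper bound, and also the lower bound for $r=1$. Let $r\ge2$ and $h=h_k$, and put $s=\min\{r-1,\lceil d/\sigma\rceil\}$, so that $1/2\le s\sigma/d\le2$. Let $E$ be a uniform set of size $r-1$ with probability $\tau h$. Let $E'$ be a uniform set of size $s$ with probability $\min(1,hd/s)$. Otherwise let them be empty.

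Both sets are $h$-sparse and lie outside $\cB$. When both are nonempty, $E'$ meets the $\sigma$ sites outside $E$ with probability at least $1-e^{-s\sigma/d}\ge1/3$. Hence $1/k=\omega(h)\ge\frac16\tau h\min(1,\sigma h)$. It follows that $1/(kh)\gtrsim\min\{\tau,\sqrt{\sigma\tau/k}\}$, and Theorem \ref{thm:main} applies.

(ii) Disjoint runs give $\tau\ge\lfloor d/r\rfloor\ge d/(2r)$. Let $j_1<\dots<j_\sigma$ be a minimal cut, and put $j_0=0$ and $j_{\sigma+1}=d+1$. Minimality gives $j_{i+1}-j_{i-1}>r$ for $1\le i\le\sigma$. Summing over $i$ gives $\sigma\le2d/r$. Thus $\sigma\asymp\tau\asymp d/r$, and Proposition \ref{prop:cut} applies.
\end{proof}

\end{document}
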